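\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Sample Cost of Robustness to Adaptive Adversaries
with Convex Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data can be corrupted obliviously, by replacing the data distribution with a member of an ambiguity set, or adaptively, by doing the same to the empirical distribution once the sample is drawn. Blanc, Lange, Malik, and Tan conjectured that for every corruption cost closed under mixtures, an $n$-sample learner that withstands the first attack also withstands the second when it is fed a random subsample of $\mathrm{poly}(n,\log N)$ points, where $N$ is the domain size. This is known for transport costs. The general case is settled here by three results: i) if the ambiguity set is $\ell$-Lipschitz in total variation, then $O(\ell n^4\log^2N/\epsilon^4)$ samples preserve every oblivious guarantee up to $\epsilon$; ii) this rate is optimal in all four parameters, up to an absolute constant, for every algorithm and not only for subsampling; and iii) without the Lipschitz condition the conjecture is false, since Kullback--Leibler balls require $e^{\Omega(n)}$ samples on a domain with $\log N=O(n)$. More generally, a growth condition on $\phi$ is shown to be necessary and sufficient for small $\phi$-divergence balls to admit a polynomial overhead. The quartic lower bound relies on an adversary that amplifies sampling noise into a forrelated pair of vectors.
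\end{abstract}

\section{Introduction}
\label{sec:intro}
Guarantees for learning from corrupted data come in two forms. In the first, the data distribution is replaced by another one from a prescribed ambiguity set, and the learner receives i.i.d.\ samples from the replacement. This \emph{oblivious} model goes back to Huber \cite{huber}, and it describes distribution shift well. In the second, an attacker inspects the realized sample and then edits it. This \emph{adaptive} model describes data poisoning, and it is the standard one in algorithmic robust statistics \cite{nasty,dkbook}. Oblivious guarantees are easier to prove, because the corrupted data remain independent. It is thus of interest to know how many additional samples turn them into adaptive ones.

Blanc, Lange, Malik, and Tan \cite{blmt} posed this question for a general cost between distributions. They called a cost reasonable if it is closed under mixtures. They conjectured that for every such cost, running an $n$-sample learner on a random subsample of $m=\mathrm{poly}(n,\log N)$ points neutralizes adaptivity on a domain of size $N$. They proved this for additive noise, and they treated statistical query algorithms in terms of a locality parameter $\ell$ of the cost. Blanc and Valiant \cite{bv} then proved the conjecture for all transport costs, where the attacker pays separately for each datum it moves. Their bound is $m=O(n^4\log^2d/\epsilon^4)$, where $\epsilon$ is the loss in success probability and $d\le N$ bounds the number of possible corruptions of a datum.

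Known lower bounds are considerably smaller. Gaussian mean testing can require $\widetilde\Omega(n^{4/3})$ adaptively corrupted samples \cite{chlln}, and support size estimation can require $\widetilde\Omega(n^2)$ \cite{bv}. For subsampling alone, $\widetilde\Omega(n\log N)$ samples are needed \cite{blmt,bv}. On infinite domains the two models can differ in what is learnable \cite{lbk}, whereas for simple binary testing they are comparable \cite{vpj}. Related subsampling theorems for dense constraint satisfaction have recently been sharpened \cite{arity,windfall,maxcut}.

Two issues remain. First, many ambiguity sets used in distributionally robust learning are not transport balls. Examples include $\chi^2$, Hellinger, and Kullback--Leibler (KL) balls \cite{bental,duchi}, as well as balls in the maximum mean discrepancy \cite{staib}. All of them fall under the conjecture of \cite{blmt}, but not under the theorem of \cite{bv}. Second, the optimal overhead in the model of \cite{blmt} has not been identified. Both issues are resolved in this paper, whose contributions are:
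\begin{itemize}
\item An upper bound of $128\,\ell n^4\ln^2N/\epsilon^4$ samples for every $\ell$-local cost closed under mixtures, obtained by combining the conditioning argument of \cite{bv} with a new transfer inequality;
\item A lower bound of $\Omega(\ell n^4\ln^2N/\epsilon^4)$ samples against all algorithms, which is the main result and leaves no logarithmic gap; and
\item A characterization of the $\phi$-divergences with polynomial overhead, which shows that KL balls refute the conjecture when locality is not imposed.
\end{itemize}

Section \ref{sec:problem} formalizes the two adversaries. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section \ref{sec:div} deals with divergence balls. Section \ref{sec:concl} concludes, and all proofs are collected in the Appendix.

\emph{Notation.} Vectors and matrices are set in bold, $[k]:=\{1,\ldots,k\}$, and $\mathsf e_x$ is the point mass at $x$. On $\mathbb R^k$, inner products and norms are \emph{normalized}, that is, $\langle\bm x,\bm y\rangle:=k^{-1}\sum_ix_iy_i$ and $\|\bm x\|_p:=(k^{-1}\sum_i|x_i|^p)^{1/p}$. The entrywise product is $\bm x\circ\bm y$. Total variation distance and relative entropy (in nats) are written $\TV$ and $\KL$.

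\section{Problem Statement}
\label{sec:problem}
Let $\cX$ be a domain with $N\ge2$ points. A cost $\rho$ and a budget $\eta$ assign to each distribution $P$ on $\cX$ the ambiguity set $\cB(P):=\{Q:\rho(P,Q)\le\eta\}$. Only the map $\cB$ matters, and it will be referred to as the adversary.

\begin{assumption}
\label{as:convex}
It holds that $P\in\cB(P)$ for all $P$, and the set $\{(P,Q):Q\in\cB(P)\}$ is convex.
\end{assumption}

Convexity of this set for every budget is the closure under mixtures of \cite{blmt}. Conversely, any $\cB$ obeying Assumption \ref{as:convex} arises from such a cost, namely the one equal to $0$ on this set and to $\infty$ elsewhere.

\begin{definition}
\label{def:local}
The adversary is $(\ell,\tau)$-local if for all $P,P'$ and $Q\in\cB(P)$ there is $Q'\in\cB(P')$ with $\TV(Q,Q')\le\tau+\ell\,\TV(P,P')$. It is $\ell$-local if this holds with $\tau=0$.
\end{definition}

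The case $\tau=0$ is the locality of \cite{blmt}. The slack $\tau$ will be needed for divergence balls.

Given the population $P$, the oblivious adversary picks $Q\in\cB(P)$, and the learner observes $n$ i.i.d.\ draws from $Q$. The adaptive adversary instead sees $m$ i.i.d.\ draws from $P$, with empirical distribution $\widehat P$. It hands the learner a dataset whose empirical distribution is some $\widehat Q\in\cB(\widehat P)$. Its strategy may be randomized and may depend on $P$. As in \cite{blmt}, it also chooses the size of this dataset, so we identify the dataset with $\widehat Q$. Our upper bounds allow any real weights in $\widehat Q$. Our lower bounds use only rational ones, which correspond to multisets.

An $n$-sample test is a function $f:\cX^n\to[0,1]$ giving a probability of acceptance, and we write $F(Q):=\E_{Q^{\otimes n}}[f]$. In the adaptive model, an algorithm is any map $\cA$ from datasets to $[0,1]$.

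\begin{definition}
\label{def:sim}
Algorithm $\cA$ is an $\epsilon$-simulation of $f$ with $m$ samples if, for every population $P$ and every adaptive strategy,
\begin{equation}
\inf_{Q\in\cB(P)}F(Q)-\epsilon\;\le\;\E\big[\cA(\widehat Q)\big]\;\le\;\sup_{Q\in\cB(P)}F(Q)+\epsilon .
\label{eq:sim}
\end{equation}
\end{definition}

Thus, whatever $f$ guarantees against the oblivious adversary, $\cA$ guarantees against the adaptive one up to $\epsilon$. The goal is to find the smallest $m$ for which this is always possible.

\begin{remark}
The equivalence in \cite{bv} further asks that the adaptive adversary can nearly attain both ends of the range in \eqref{eq:sim}. Our lower bounds apply to that stronger notion as well. The additional requirement plays no role in transferring robustness, and it is not suited to general convex adversaries. For instance, let $\cB(P)$ consist of all $Q$ with $Q(0)\le P(0)+\sum_{x\neq0}\min\{P(x),1/N\}$. For uniform $P$, the oblivious adversary can move all the mass to $0$, while the adaptive one can move at most $m/N$.
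\end{remark}

\section{Subsampling against Convex Adversaries}
\label{sec:upper}
The reduction proposed in \cite{blmt} is listed as Alg.~\ref{alg:sub}. It uses no knowledge of $\cB$ other than the choice of $m$.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An $n$-sample learner, and a sample size $m$}
Request $m$ samples, and receive the corrupted dataset $\widehat Q$\\
Draw $y_1,\ldots,y_n$ independently from $\widehat Q$\\
\Output{The learner's answer on $y_1,\ldots,y_n$}
\caption{Subsampling}
\label{alg:sub}
\end{algorithm}

Following \cite{bv}, the analysis conditions on a few extra draws from $\widehat Q$, a device known as pinning or correlation rounding \cite{montanari,brs,rt}. This makes the subsample nearly i.i.d.\ from some $Q'$. By convexity, $Q'$ is a legal corruption of a population $P'$ that is close to $P$ in relative entropy. It remains to pass from $P'$ to $P$.

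\begin{lemma}
\label{lem:transfer}
Let $\cB$ satisfy Assumption \ref{as:convex} and be $(\ell,\tau)$-local. For all $P,P'$, all $Q'\in\cB(P')$, and all $t\in(0,1]$, there is $Q\in\cB(P)$ with
\begin{equation}
\TV(Q,Q')\le\tau+t+\frac{2\ell}{t}\,\KL(P'\|P).
\label{eq:transfer}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:transfer}. It exploits an asymmetry: new mass can be absorbed by convexity alone, so locality is only needed for mass that is removed. For $\tau=0$, optimizing $t$ gives an error of order $\sqrt{\ell\,\KL}$, whereas Pinsker's inequality would give $\ell\sqrt{\KL}$.

\subsection{Sample complexity of subsampling}

\begin{theorem}
\label{thm:upper}
Let $\epsilon\in(0,1)$, and let $\cB$ satisfy Assumption \ref{as:convex} and be $(\ell,\epsilon/(4n))$-local. If
\begin{equation}
m\ge\frac{128\,\ell\,n^4\ln^2N}{\epsilon^4}
\label{eq:upper}
\end{equation}
then, for every $P$ and every adaptive strategy, the law of $(y_1,\ldots,y_n)$ in Alg.~\ref{alg:sub} is within total variation $\epsilon$ of a mixture of products $Q^{\otimes n}$ with $Q\in\cB(P)$. In particular, Alg.~\ref{alg:sub} is an $\epsilon$-simulation of every $n$-sample test.
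\end{theorem}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. Being a statement in total variation, it applies to learners with arbitrary outputs and success criteria.

\begin{remark}
Every integral probability metric $\rho(P,Q)=\sup_{g\in\mathcal G}|\E_Pg-\E_Qg|$ with $[0,1]$-valued $g$ is $(1/\eta)$-local. Indeed, with $s=\TV(P,P')$, the mixture $Q'=(\eta Q+sP')/(\eta+s)$ satisfies $\rho(P',Q')\le\eta$ and $\TV(Q,Q')\le s/\eta$. After rescaling, this covers the Kolmogorov distance, the maximum mean discrepancy with a bounded kernel, and the max-sliced $1$-Wasserstein distance on a bounded set.
\end{remark}

\section{A Matching Lower Bound}
\label{sec:lower}
The hard adversary converts the sampling noise in $\widehat P$ into a signal that a test can see. An oblivious adversary has no such noise at hand. It can imitate noise of size $\theta$ only by leaving about a fraction $\theta$ of the data unconverted, which $n$ samples reveal with probability about $n\theta$. Noise spread over $K$ coordinates has size $\theta\approx\sqrt{K\ell/m}$. A signal of dimension $K$ turns out to be detectable with advantage about $n\ln N/\sqrt K$. Setting this advantage and $n\theta$ both to $\epsilon$ yields the rate in \eqref{eq:upper}.

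\subsection{A test for forrelation}
Let $K$ be a power of two, let $\bm H$ be the symmetric $K\times K$ Sylvester--Hadamard matrix, and define the orthogonal matrix $\bm O:=\bm H/\sqrt K$. The forrelation of $\bm w=(\bm u,\bm v)\in[-1,1]^{2K}$ is $\Phi(\bm w):=\langle\bm u,\bm O\bm v\rangle$. Aaronson and Ambainis \cite{aa} showed that $O(\sqrt K)$ classical queries estimate it to constant accuracy. Here we need a bounded statistic that remains informative with far fewer queries, and that handles mixtures.

\begin{lemma}
\label{lem:forr}
Let $b,h$ be positive integers, and $\delta:=bh/\sqrt K$. There exist an alphabet $\cY$ of size $2^{11}4^bK^3$, distributions $R_{\bm w}$ on $\cY$ with rational probabilities, indexed by $\bm w\in\{\pm1\}^{2K}$, and a function $\psi:\cY^{2h}\to[-4,4]$ with the following property. For every distribution $\pi$ on $\{\pm1\}^{2K}$ with mean $\bar{\bm w}$, the mixture $R_\pi:=\sum_{\bm w}\pi(\bm w)R_{\bm w}$ satisfies
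\begin{equation}
\big|\E_{R_\pi^{\otimes2h}}[\psi]-\delta\,\Phi(\bar{\bm w})\big|\le32\,\delta^2 .
\label{eq:forr}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:forr}.

\subsection{An adversary that amplifies sampling noise}
Fix positive integers $L,m,n$ with $n\ge2h$, and set
\begin{equation}
a:=2^{-10},\quad\kappa:=6a^4,\quad\theta:=\sqrt{KL/m},\quad\lambda_0:=\theta/a,\quad\lambda_1:=1/2 .
\label{eq:params}
\end{equation}
The domain is the disjoint union of $\cY$ and two source alphabets $\cX_0$ and $\cX_1$. With $k_0:=K$ and $k_1:=2K$, source $\cX_\sigma$ consists of one \emph{blank} and the \emph{keys} $(\sigma,i,s)$, where $i\in[k_\sigma]$ and $s\in\{\pm1\}$. For a distribution $P$, define the scalar $\mu_\sigma(P)$ and the vector $\bm\zeta_\sigma(P)\in\mathbb R^{k_\sigma}$ by
\begin{equation*}
\mu_\sigma(P):=L\sum_{i,s}P(\sigma,i,s),\qquad
[\bm\zeta_\sigma(P)]_i:=Lk_\sigma\big(P(\sigma,i,+1)-P(\sigma,i,-1)\big).
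\end{equation*}
For a nonnegative measure $\pi$ on $\{\pm1\}^{2K}$, let $|\pi|$ be its mass, let $\bm w(\pi):=\sum_{\bm w}\pi(\bm w)\bm w$, and define $R_\pi$ as in Lemma \ref{lem:forr}. Finally, let $\Pi_0(\bm u,\bm v):=\bm v$ and $\Pi_1\bm w:=\bm w$.

We declare $Q\in\cB(P)$ if there are nonnegative measures $\pi_0,\pi_1$ such that, for $\sigma=0,1$,
\begin{subequations}
\label{eq:adv}
\begin{align}
Q(y)&=P(y)+R_{\pi_0}(y)+R_{\pi_1}(y),\qquad y\in\cY\label{eq:adva}\\
Q(\cX_\sigma)&=P(\cX_\sigma)-|\pi_\sigma|\label{eq:advb}\\
|\pi_\sigma|&\le\mu_\sigma(P)-\big\|\lambda_\sigma\Pi_\sigma\bm w(\pi_\sigma)-\bm\zeta_\sigma(P)\big\|_1+\kappa\lambda_\sigma .\label{eq:advc}
\end{align}
\end{subequations}
In words, source mass may be converted into a signal, and less can be converted when the signal disagrees with the bias of the keys.

The test $f$ equals $0$ if some sample lies in $\cX_0$. Otherwise, it equals $1$ if some sample lies in $\cX_1$. If all $n$ samples lie in $\cY$, it equals $1/2+\psi/8$, with $\psi$ evaluated on the first $2h$ of them.

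\begin{proposition}
\label{prop:gadget}
There are absolute constants $c_0,c_1\in(0,1)$ such that the following holds whenever
\begin{equation}
\delta\le c_0\qquad\text{and}\qquad\frac{\delta}{c_0n}\le\theta\le c_0 .
\label{eq:cond}
\end{equation}
The adversary \eqref{eq:adv} satisfies Assumption \ref{as:convex} and is $(1+4L)$-local, its domain has at most $2^{12}4^bK^3$ points, and $f$ has no $(c_1\delta)$-simulation with $m$ samples.
\end{proposition}

The proof is in Appendix \ref{app:gadget}. The construction is tuned to one value of $m$. Taking a disjoint union over $m$, as done in Appendix \ref{app:lower}, gives a single adversary that defeats all sample sizes at once.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\ell\ge5$, $0<\epsilon\le c$, and $N\ge(\ell n/\epsilon)^C$. Then there exist an $\ell$-local adversary on at most $N$ points that satisfies Assumption \ref{as:convex}, and an $n$-sample test that has no $\epsilon$-simulation with $m$ samples for any
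\begin{equation}
m\le\frac{c\,\ell\,n^4\ln^2N}{\epsilon^4}.
\label{eq:lower}
\end{equation}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} show that, in this range, the worst-case overhead is $\Theta(\ell n^4\ln^2N/\epsilon^4)$. They also show that subsampling is minimax optimal, even among algorithms that know $\cB$ and have unlimited computation. The adversary \eqref{eq:adv} is not defined by a transport cost, and no claim is made about the optimal rate within that subclass.

\section{Divergence-Constrained Adversaries}
\label{sec:div}
Locality is now dropped, and attention is turned to the balls $\cB(P)=\{Q:D_\phi(Q\|P)\le\eta\}$, where
\begin{equation*}
D_\phi(Q\|P):=\sum_xP(x)\,\phi\big(Q(x)/P(x)\big).
\end{equation*}
As usual, a term with $P(x)=0$ equals $Q(x)\lim_{z\to\infty}\phi(z)/z$, with $0\cdot\infty=0$.

\begin{assumption}
\label{as:phi}
The function $\phi:[0,\infty)\to[0,\infty]$ is convex, continuous, finite on $(0,\infty)$, and vanishes exactly at $1$.
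\end{assumption}

Since $D_\phi$ is jointly convex, Assumption \ref{as:convex} holds. The relevant quantity is
\begin{equation*}
\omega(U):=\frac{U-1}{\phi(U)},\qquad U>1
\end{equation*}
which is the mass that one unit of budget can add at likelihood ratio $U$. By convexity, $\omega$ is nonincreasing, with a limit $\omega(\infty)\ge0$. Its speed of convergence controls locality, as shown in Appendix \ref{app:divlocal}.

\begin{lemma}
\label{lem:divlocal}
Under Assumption \ref{as:phi}, the ball of radius $\eta$ is $\big(U,\eta[\omega(U)-\omega(\infty)]\big)$-local for every $U>1$.
\end{lemma}

In the other direction, a symbol that appears once has empirical mass $1/m$, however small its true mass is. The adaptive adversary can thus inflate it at a rate of at least $\omega(m)$, while the oblivious one is held to about $\omega(\infty)$. Let $d(q\|p)$ denote the divergence between Bernoulli distributions, and define $\eta_0:=\min\{\phi(3/4),\,d(\frac14\|\frac12)\}>0$.

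\begin{lemma}
\label{lem:heavy}
Let Assumption \ref{as:phi} hold, and let $0<\eta<\eta_0$. There are $\epsilon_0,C_0>0$, depending only on $\phi$ and $\eta$, with the following property. If $U\ge2$, $g:=\omega(U)-\omega(U^2)>0$, and
\begin{equation}
C_0\,\omega(U)/g^2\le n\le\sqrt U/C_0
\label{eq:nrange}
\end{equation}
then some $n$-sample test on $\lceil U^3\rceil+1$ points has no $\epsilon_0$-simulation with $m$ samples for any $m\le U$.
\end{lemma}

The test, given in Appendix \ref{app:heavy}, simply looks for a heavy symbol. The two lemmas are combined in Appendix \ref{app:dich} to give the next result.

\begin{theorem}
\label{thm:dich}
Let Assumption \ref{as:phi} hold, and fix $0<\eta<\eta_0$. The following statements are equivalent, where $\mathrm{poly}$ is a polynomial depending only on $\phi$ and $\eta$.
\begin{enumerate}
\item $\omega(U)-\omega(\infty)=O(U^{-\alpha})$ as $U\to\infty$, for some $\alpha>0$.
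\item Alg.~\ref{alg:sub} is an $\epsilon$-simulation of every $n$-sample test once $m\ge\mathrm{poly}(n,\ln N,1/\epsilon)$.
\item Every $n$-sample test has an $\epsilon$-simulation with at most $\mathrm{poly}(n,\ln N,1/\epsilon)$ samples.
\end{enumerate}
For the ball $\KL(Q\|P)\le\eta$, all three fail. Specifically, for all large $n$, there is a test on a domain with $\ln N=O(n)$ whose $\epsilon_0$-simulation requires $e^{\Omega(n)}$ samples, while $e^{O(n/\epsilon)}\ln^2N$ samples always suffice for an $\epsilon$-simulation.
\end{theorem}

Closure under mixtures alone is therefore not enough for the conjecture of \cite{blmt}, and no other reduction can repair it. Table \ref{tab:div} applies the criterion to common divergences.

\begin{table}[t]
\centering
\caption{Sample overhead for common divergence balls.}
\label{tab:div}
\begin{tabular}{llll}
\topruleDivergence & $\phi(z)$ & $\omega(U)-\omega(\infty)$ & Overhead\\
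\midrule
Total variation & $|z-1|/2$ & $0$ & polynomial\\
$\chi^2$ & $(z-1)^2$ & $1/(U-1)$ & polynomial\\
Squared Hellinger & $(\sqrt z-1)^2$ & $2/(\sqrt U-1)$ & polynomial\\
$\KL(P\|Q)$ & $z-1-\ln z$ & $\sim(\ln U)/U$ & polynomial\\
$\KL(Q\|P)$ & $z\ln z-z+1$ & $\sim1/\ln U$ & exponential\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}
The cost of turning oblivious robustness into adaptive robustness was determined for general convex ambiguity sets. For $\ell$-local adversaries on large domains, it is $\Theta(\ell n^4\log^2N/\epsilon^4)$ samples, and subsampling attains it. For small divergence balls, the overhead is polynomial exactly when $(U-1)/\phi(U)$ converges at a polynomial rate, and it is exponential for KL balls. The exact exponents for individual divergences, and the lower bound for $1\le\ell<5$, are not determined here.

\section{Appendix}
Besides standard information inequalities and the Berry--Esseen theorem, the proofs use the following facts from \cite{blm}. Here $Z$ is a function of independent variables $x_1,x_2,\ldots$.
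\begin{itemize}
\item \emph{Efron--Stein.} $\mathrm{Var}(Z)\le\sum_j\E(Z-Z_j)^2$ for any $Z_j$ that do not depend on $x_j$.
\item \emph{Convex Poincar\'e.} If the $x_j$ lie in $[-1,1]$, and $Z$ is convex and $D$-Lipschitz in the unnormalized Euclidean norm, then $\mathrm{Var}(Z)\le4D^2$.
\item \emph{Bounded differences.} If there are $G$ variables, and changing one of them changes $Z$ by at most $D$, then $\Pr(|Z-\E Z|>t)\le2e^{-2t^2/(GD^2)}$.
\end{itemize}
We also use $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$, which follows from H\"older's inequality.

\subsection{Proof of Lemma \ref{lem:transfer}}
\label{app:transfer}
Assume that $\KL(P'\|P)<\infty$. The function $\varphi(z):=z\ln z-z+1$ is convex and nonnegative, and its slope at $1+t$ is $\ln(1+t)\ge t/2$. Hence $(z-1-t)_+\le2\varphi(z)/t$, which gives
\begin{equation*}
s:=\sum_x\big(P'(x)-(1+t)P(x)\big)_+\le\frac2t\,\KL(P'\|P).
\end{equation*}
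Cap $P'$ at $(1+t)P$, and redistribute the removed mass below the cap. This is possible because the cap has total mass $1+t$. The result is a distribution $P''\le(1+t)P$ with $\TV(P',P'')\le s$. By locality, some $Q''\in\cB(P'')$ has $\TV(Q',Q'')\le\tau+\ell s$.

Now $P=(P''+tR)/(1+t)$ for some distribution $R$. Since $R\in\cB(R)$, convexity gives $Q:=(Q''+tR)/(1+t)\in\cB(P)$. As $\TV(Q,Q'')\le t$, the claim follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
Let $x_1,\ldots,x_m$ be the clean sample. Given it and $\widehat Q$, let $y_1,y_2,\ldots$ be i.i.d.\ from $\widehat Q$. Define $P_j:=\E[\widehat P\,|\,y_{1:j}]$ and $Q_j:=\E[\widehat Q\,|\,y_{1:j}]$. A convex subset of a finite-dimensional space contains the mean of every bounded random vector with values in it, so $Q_j\in\cB(P_j)$.

Let $M_j$ be the conditional law of $y_{j+1:j+n}$ given $y_{1:j}$. Each marginal of $M_j$ is $Q_j$, and $\E M_j$ is the law of the subsample. Let $H_j\in[0,\ln N]$ be the conditional entropy of $y_{j+1}$ given $y_{1:j}$. The chain rule gives
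\begin{equation*}
\E\,\KL(M_j\|Q_j^{\otimes n})=\sum_{i=0}^{n-1}(H_j-H_{j+i}).
\end{equation*}
Take $k:=\lceil n^2\ln N/\epsilon^2\rceil$. By telescoping, $\sum_{j=0}^{k-1}(H_j-H_{j+i})\le i\ln N$. Hence, for some $j\le k-1$, the last display is at most $n^2\ln N/(2k)$. For this $j$, the inequalities of Pinsker and Jensen yield
\begin{equation}
\E\,\TV(M_j,Q_j^{\otimes n})\le\epsilon/2 .
\label{eq:pin}
\end{equation}

Next, $P_j$ is the average over $i$ of the conditional laws of $x_i$ given $y_{1:j}$. Convexity of relative entropy and independence of the $x_i$ give
\begin{equation*}
\E\,\KL(P_j\|P)\le\frac1m\sum_{i=1}^mI(x_i;y_{1:j})\le\frac{I(x_{1:m};y_{1:j})}{m}\le\frac{j\ln N}{m}\le\frac{n^2\ln^2N}{\epsilon^2m}.
\end{equation*}
For each value of $y_{1:j}$, apply Lemma \ref{lem:transfer} with $t=\epsilon/(8n)$ to obtain $\widetilde Q\in\cB(P)$. Then \eqref{eq:upper} implies
\begin{equation*}
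\E\,\TV(Q_j^{\otimes n},\widetilde Q^{\otimes n})\le n\,\E\,\TV(Q_j,\widetilde Q)\le\frac\epsilon4+\frac\epsilon8+\frac{16\,\ell n^4\ln^2N}{\epsilon^3m}\le\frac\epsilon2 .
\end{equation*}
Together with \eqref{eq:pin}, this shows that $\TV(\E M_j,\E\widetilde Q^{\otimes n})\le\epsilon$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:forr}}
\label{app:forr}
Write $T:=bh$, so that $\delta=T/\sqrt K$.

\emph{Step 1: A bounded substitute for a normalized sum.}
Define $\Lambda(\bm x):=\mathrm{Im}\prod_{t=1}^T(1+\mathrm i\,x_t/\sqrt T)$. Suppose that $|x_t|\le M$ for all $t$, and let $B:=e^{M^2/2}$. Every partial product has modulus at most $B$. Thus $|\Lambda|\le B$, and $\Lambda$ is affine in each variable with slope at most $B/\sqrt T$ in magnitude. Moreover,
\begin{equation}
\Lambda(\bm x)^2\le B^2\sum_tx_t^2,\qquad
\Big|\Lambda(\bm x)-\frac1{\sqrt T}\sum_tx_t\Big|\le(B+1)\sum_tx_t^2 .
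\label{eq:Lambda}
\end{equation}
To see this, let $\varsigma:=T^{-1/2}\sum_t|x_t|$, so that $\varsigma^2\le\sum_tx_t^2$. The first bound follows from $|\Lambda|\le B\varsigma$. The left side of the second is at most $e^\varsigma-1-\varsigma\le\varsigma^2$ if $\varsigma\le1$, and at most $B+\varsigma\le(B+1)\varsigma^2$ otherwise.

\emph{Step 2: Independent queries.}
Fix any $\bm u_1,\ldots,\bm u_T,\bm v_1,\ldots,\bm v_T\in\{\pm1\}^K$. Let $I_s$ and $J_t$, for $s,t\in[T]$, be independent and uniform on $[K]$. Define
\begin{equation*}
g(i):=\Lambda\big((H_{iJ_t}v_t(J_t))_{t\in[T]}\big),\qquad
\psi:=\Lambda\big((u_s(I_s)\,g(I_s))_{s\in[T]}\big).
\end{equation*}
Then $|g(i)|\le\sqrt e$ and $|\psi|\le e^{e/2}<4$. The statistic $\psi$ depends only on the queried positions and bits. We claim that
\begin{equation}
\Big|\E\psi-\frac{\delta}{T^2}\sum_{s,t}\langle\bm u_s,\bm O\bm v_t\rangle\Big|\le31\,\delta^2 .
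\label{eq:ideal}
\end{equation}

Let $\beta_s:=\langle\bm u_s,\bm g\rangle$. Since $\Lambda$ is affine in each variable, $\E[\psi\,|\,J_{1:T}]=\Lambda(\beta_1,\ldots,\beta_T)$. By \eqref{eq:Lambda},
\begin{equation}
\Big|\E\psi-\frac1{\sqrt T}\sum_s\E\beta_s\Big|\le5\sum_s\E\beta_s^2 .
\label{eq:outer}
\end{equation}
Likewise, $\E g(i)=\Lambda(d_1(i),\ldots,d_T(i))$, where $\bm d_t:=\bm H\bm v_t/K$ has entries in $[-1,1]$ and $\|\bm d_t\|_2^2=1/K$. Averaging \eqref{eq:Lambda} over $i$ gives
\begin{equation}
\Big|\E\beta_s-\frac1{\sqrt T}\sum_t\langle\bm u_s,\bm d_t\rangle\Big|\le\frac{3T}{K},\qquad
(\E\beta_s)^2\le\|\E\bm g\|_2^2\le\frac{eT}{K}.
\label{eq:inner}
\end{equation}

To bound the variance of $\beta_s$, fix $t$ and write $g(i)=p(i)+q(i)H_{iJ_t}v_t(J_t)$. Here $\bm p$ and $\bm q$ do not depend on $J_t$, and $|q(i)|\le\sqrt{e/T}$. Then
\begin{equation*}
\beta_s-\langle\bm u_s,\bm p\rangle=v_t(J_t)\,[\bm H(\bm u_s\circ\bm q)]_{J_t}/K
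\end{equation*}
whose second moment over $J_t$ is $\|\bm q\|_2^2/K\le e/(TK)$. The Efron--Stein inequality gives $\mathrm{Var}(\beta_s)\le e/K$. Hence $\sum_s\E\beta_s^2\le eT(T+1)/K\le2e\delta^2$. Substituting this and \eqref{eq:inner} into \eqref{eq:outer} proves \eqref{eq:ideal}, because $10e+3<31$.

\emph{Step 3: A small alphabet.}
Spelling out the queried positions would cost a factor $\ln K$ in the logarithm of the alphabet size. This is avoided by the sparsification argument of Newman \cite{newman}. A \emph{probe} is a tuple $(i_1,\ldots,i_b,j_1,\ldots,j_b)\in[K]^{2b}$. Take a list of $G:=2^{11}K^3$ probes, and let $\cY:=[G]\times\{\pm1\}^{2b}$. A draw from $R_{(\bm u,\bm v)}$ consists of a uniform index in the list and the bits $u(i_1),\ldots,u(i_b),v(j_1),\ldots,v(j_b)$ of that probe. Given $2h$ symbols, evaluate $\psi$ on the $\bm u$-queries of the first $h$ and the $\bm v$-queries of the last $h$.

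Draw the list i.i.d.\ uniformly. Fix $\bm w_1,\ldots,\bm w_{2h}$, and let $V$ be the mean of $\psi$ under $R_{\bm w_1}\otimes\cdots\otimes R_{\bm w_{2h}}$, viewed as a function of the list. The $2h$ indices are distinct except with probability $2h^2/G$. Thus $\E V$ is within $16h^2/G\le\delta^2/2$ of the mean in Step 2. Changing one probe changes $V$ by at most $16h/G$. Since $\delta^2\ge h^2/K$,
\begin{equation*}
\Pr\big(|V-\E V|>\delta^2/2\big)\le2\exp\Big(-\frac{G\delta^4}{512h^2}\Big)\le2e^{-4Kh}.
\end{equation*}
There are $2^{4Kh}$ tuples $(\bm w_1,\ldots,\bm w_{2h})$, and $2(2/e)^{4Kh}<1$. Hence, for some list, \eqref{eq:ideal} holds for all tuples with $32$ in place of $31$. Average over $\bm w_1,\ldots,\bm w_{2h}$ drawn i.i.d.\ from $\pi$. The two halves are independent, so each inner product has mean $\Phi(\bar{\bm w})$, which gives \eqref{eq:forr}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:gadget}}
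\label{app:gadget}
Let $\gamma:=a/8$, and note that $5\sqrt\kappa\le\gamma/8$. Take $c_0\le\kappa/8$. Then \eqref{eq:cond} gives $\lambda_0\le1/2$ and $32\delta\le\gamma/8$. The constant $c_0$ is decreased once more in Step 5. The domain has $|\cY|+6K+2\le2^{12}4^bK^3$ points.

\emph{Step 1: Convexity and locality.}
The constraints \eqref{eq:adv} are jointly convex in $(P,Q,\pi_0,\pi_1)$. For any vector $\bm z$,
\begin{equation}
\mu_\sigma(P)-\|\bm z-\bm\zeta_\sigma(P)\|_1=\sum_i\min\Big\{2LP(\sigma,i,+1)-\frac{z_i}{k_\sigma},\;2LP(\sigma,i,-1)+\frac{z_i}{k_\sigma}\Big\}.
\label{eq:minform}
\end{equation}
This is nonnegative at $\bm z=\bm0$, so $\pi_\sigma=0$ always satisfies \eqref{eq:advc}. Assumption \ref{as:convex} follows.

Let $Q\in\cB(P)$ be witnessed by $\pi_0,\pi_1$, let $P'$ be arbitrary, and set $s_\sigma:=\sum_{x\in\cX_\sigma}(P(x)-P'(x))_+$. Scale $\pi_\sigma$ down to a measure $\pi'_\sigma$ of mass $(|\pi_\sigma|-4Ls_\sigma)_+$, which is at most $P'(\cX_\sigma)$. If $\pi'_\sigma\ne0$, the left side of \eqref{eq:advc} falls by $4Ls_\sigma$. By \eqref{eq:minform}, the right side falls by at most $2Ls_\sigma+\lambda_\sigma\cdot4Ls_\sigma\le4Ls_\sigma$. Thus \eqref{eq:advc} holds for $(P',\pi'_\sigma)$ in all cases.

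Define $Q'$ on $\cY$ by \eqref{eq:adva}. On each $\cX_\sigma$, start from $Q$, and only add or only remove mass until \eqref{eq:advb} holds. Then
\begin{equation}
\sum_x|Q'(x)-Q(x)|\le\sum_x|P'(x)-P(x)|+8L\sum_x(P(x)-P'(x))_+
\label{eq:local}
\end{equation}
which is $(1+4L)$-locality.

\emph{Step 2: The test separates two hypotheses under oblivious corruption.}
For $\bm z\in[-1,1]^{k_\sigma}$, let $P^\sigma_{\bm z}$ put mass $(1+s\lambda_\sigma z_i)/(2k_\sigma L)$ on the key $(\sigma,i,s)$, and mass $1-1/L$ on the blank of $\cX_\sigma$. Then $\mu_\sigma=1$ and $\bm\zeta_\sigma=\lambda_\sigma\bm z$. The null population is $P^0_{\bm0}$. The alternatives are the populations $P^1_{\bm w}$ with $\Phi(\bm w)\ge\gamma$. We show that
\begin{equation}
F\le\frac12+\frac{\gamma\delta}{32}\ \text{ on }\cB(P^0_{\bm0}),\qquad
F\ge\frac12+\frac{3\gamma\delta}{32}\ \text{ on }\cB(P^1_{\bm w}).
\label{eq:sound}
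\end{equation}

Let $Q\in\cB(P^\sigma_{\bm z})$ and $r:=Q(\cX_\sigma)$. By \eqref{eq:advb}, $Q(\cX_{1-\sigma})=0$, $\pi_{1-\sigma}=0$, and $|\pi_\sigma|=1-r$. If $r=1$, then $F(Q)=\sigma$ and \eqref{eq:sound} holds. Otherwise, let $\bar{\bm w}$ be the mean of $\pi_\sigma/(1-r)$, and let $\bar\psi$ be the corresponding expectation in \eqref{eq:forr}. Then $|\bar\psi|\le2\delta$, and
\begin{equation}
F(Q)=(1-r)^n\Big(\frac12+\frac{\bar\psi}8\Big)\ \text{ if }\sigma=0,\qquad
1-F(Q)=(1-r)^n\Big(\frac12-\frac{\bar\psi}8\Big)\ \text{ if }\sigma=1.
\label{eq:Fform}
\end{equation}
If $nr\ge\delta$, either expression is at most $\frac12e^{-\delta}(1+\delta/2)\le\frac12-\frac\delta8$, which implies \eqref{eq:sound}.

If $nr<\delta$, then $r\le c_0\theta\le\kappa\lambda_\sigma$ by \eqref{eq:cond}. From \eqref{eq:advc} and $\bm w(\pi_\sigma)=(1-r)\bar{\bm w}$,
\begin{equation*}
\|\Pi_\sigma\bar{\bm w}-\bm z\|_1\le\kappa+r/\lambda_\sigma+r\le3\kappa .
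\end{equation*}
Under the null, this gives $\Phi(\bar{\bm w})\le\|\bar{\bm v}\|_2\le\sqrt{3\kappa}$. Under an alternative, it gives $\|\bar{\bm u}-\bm u\|_2^2+\|\bar{\bm v}-\bm v\|_2^2\le12\kappa$, and therefore
\begin{equation*}
\Phi(\bar{\bm w})\ge\Phi(\bm w)-\|\bar{\bm u}-\bm u\|_2-\|\bar{\bm v}-\bm v\|_2\ge\gamma-5\sqrt\kappa .
\end{equation*}
By \eqref{eq:forr}, $\bar\psi\le\gamma\delta/4$ in the first case and $\bar\psi\ge3\gamma\delta/4$ in the second. Now \eqref{eq:Fform} gives \eqref{eq:sound}.

\emph{Step 3: Adaptive attack under an alternative.}
Let $\widehat P$ come from $m$ draws of $P^\sigma_{\bm z}$. Each draw is a key with probability $1/L$. Replacing a key by the blank changes $\mu_\sigma(\widehat P)$ by $L/m$, and it changes $\bm\zeta_\sigma(\widehat P)$ by $L/m$ in $\|\cdot\|_1$. Let $Z$ be either $\mu_\sigma(\widehat P)$, or a function of $\bm\zeta_\sigma(\widehat P)$ that is $1$-Lipschitz in $\|\cdot\|_1$. The Efron--Stein inequality gives
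\begin{equation}
\mathrm{Var}(Z)\le L/m=\theta^2/K .
\label{eq:var}
\end{equation}

For $\bm w\in[-1,1]^{2K}$, let $\pi_{\bm w}$ be the product distribution on $\{\pm1\}^{2K}$ with mean $\bm w$, and let $Q_{\bm w}:=R_{\pi_{\bm w}}$. Under $P^1_{\bm w}$, each coordinate of $\bm\zeta_1(\widehat P)$ has variance at most $2\theta^2$, so $\E\|\bm\zeta_1(\widehat P)-\bm w/2\|_1\le\sqrt2\,\theta$. By \eqref{eq:var} and Chebyshev's inequality, with probability at least $1-2/K$,
\begin{equation*}
\|\bm\zeta_1(\widehat P)-\bm w/2\|_1\le3\theta\qquad\text{and}\qquad\mu_1(\widehat P)\ge1-\theta .
\end{equation*}
Since $4\theta\le\kappa/2$, the choice $\pi_1=\pi_{\bm w}$ and $\pi_0=0$ then shows that $Q_{\bm w}\in\cB(\widehat P)$. The adversary outputs $Q_{\bm w}$ on this event, and $\widehat P$ otherwise.

\emph{Step 4: Adaptive attack under the null.}
Let $\bm\xi:=\bm\zeta_0(\widehat P)/\lambda_0$. Each coordinate of $\bm\zeta_0(\widehat P)$ is $KL/m$ times a sum of $m$ i.i.d.\ symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/(KL)$. Its second moment is $\theta^2$, and its fourth moment is at most $3\theta^4+\theta^6$. Hence
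\begin{equation*}
\E\xi_i^2=a^2,\qquad\E\xi_i^4\le4a^4,\qquad\E|\xi_i|\ge a/2 .
\end{equation*}
Let $\bm v$ be $\bm\xi$ clipped entrywise to $[-1,1]$. Since $|\xi_i-v_i|\le\xi_i^4$, we have $\E\|\bm\xi-\bm v\|_1\le4a^4$ and $\E\|\bm v\|_1\ge a/2-4a^4$. By \eqref{eq:var}, each of $\|\bm\xi-\bm v\|_1$, $\|\bm v\|_1$, and $\mu_0(\widehat P)/\lambda_0$ has variance at most $a^2/K$. Thus, with probability $1-O(1/K)$,
\begin{equation}
\|\bm\xi-\bm v\|_1<5a^4,\qquad\mu_0(\widehat P)>1-a^4\lambda_0,\qquad\|\bm v\|_1>a/3 .
\label{eq:good}
\end{equation}

The law of $\bm v$ is invariant under flipping any coordinate. So, given the magnitudes $|v_i|$, its signs are independent and uniform. Conditionally on the magnitudes, each coordinate of $\bm O\bm v$ has second moment $\|\bm v\|_2^2$ and fourth moment at most $3\|\bm v\|_2^4$. The conditional mean of $\|\bm O\bm v\|_1$ is therefore at least $\|\bm v\|_1/\sqrt3$. As a function of the signs, $\|\bm O\bm v\|_1$ is convex and $K^{-1/2}$-Lipschitz in the unnormalized Euclidean norm, so its conditional variance is at most $4/K$. Since $a/(3\sqrt3)>\gamma$, both \eqref{eq:good} and $\|\bm O\bm v\|_1>\gamma$ hold with probability $1-O(1/K)$.

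On this event, let $\bm u:=\mathrm{sign}(\bm O\bm v)$ and $\bm w:=(\bm u,\bm v)$. Then $\Phi(\bm w)=\|\bm O\bm v\|_1>\gamma$. By \eqref{eq:good} and $\kappa=6a^4$, the choice $\pi_0=\pi_{\bm w}$ satisfies \eqref{eq:advc} strictly. Both inequalities persist if $\bm w$ is moved to a nearby rational point of the cube. The adversary outputs the resulting $Q_{\bm w}\in\cB(\widehat P)$ on this event, and $\widehat P$ otherwise.

\emph{Step 5: No simulation exists.}
Let $\cA$ be an $\epsilon$-simulation of $f$. By \eqref{eq:sound} and Step 3, every rational $\bm w$ with $\Phi(\bm w)\ge\gamma$ satisfies
\begin{equation*}
\cA(Q_{\bm w})\ge\frac12+\frac{3\gamma\delta}{32}-\epsilon-\frac2K .
\end{equation*}
By Step 4, the null produces such a dataset with probability $1-O(1/K)$. Yet \eqref{eq:sound} requires acceptance under the null with probability at most $1/2+\gamma\delta/32+\epsilon$. Since $1/K\le\delta^2$, we obtain $2\epsilon\ge\gamma\delta/16-O(\delta^2)$, with an absolute implied constant. For $c_0$ small enough, this forces $\epsilon>c_1\delta$ with $c_1:=\gamma/64$. \hfill$\square$

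\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
Restrict $b,h,L$, and $\delta$ to integer powers of two, and set $K:=(bh/\delta)^2$. Let $\delta_0$ be the largest power of two not exceeding $c_0^2$. For $\delta\le\delta_0$, condition \eqref{eq:cond} says that $m$ lies in the interval
\begin{equation}
\big[\,KL/c_0^2,\;\;c_0^2n^2KL/\delta^2\,\big]
\label{eq:interval}
\end{equation}
whose endpoints have ratio at least $n^2\ge4$.

Start from $b=h=L=1$ and $\delta=\delta_0$. Repeatedly double one of $b,h,L$, or halve $\delta$, for as long as the constraints
\begin{equation*}
4^b\le\sqrt N,\qquad2h\le n,\qquad1+4L\le\ell,\qquad c_1\delta\ge\epsilon
\end{equation*}
can be maintained. They hold initially for small $c$ and large $C$. Each step multiplies $KL$ by at most $4$, so consecutive intervals \eqref{eq:interval} overlap. At the end, $b=\Theta(\ln N)$, $h=\Theta(n)$, $L=\Theta(\ell)$, and $\delta=\Theta(\epsilon)$. Let $m_0:=(c_0\delta_0)^{-2}$, and let $m^\star$ be the right side of \eqref{eq:lower}. For small $c$, the intervals cover $[m_0,m^\star]$. For each integer $m$ in this range, Proposition \ref{prop:gadget} supplies a component whose test has no $\epsilon$-simulation with $m$ samples.

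For $m<m_0$, add a component $\{0,1\}$ on which no corruption is allowed, with the test that accepts if it sees a $1$. When $n\ge8m_0$, this test separates the Bernoulli parameters $0$ and $1/(4m_0)$ with advantage at least $1-e^{-2}$. With $m<m_0$ samples the advantage is at most $1/4$, so no $\epsilon$-simulation exists for $\epsilon\le1/4$.

Take the disjoint union of all components, and impose the constraints of each on the restrictions of $P$ and $Q$. The test applies a component's test if all samples lie in that component, and rejects otherwise. Step 1 of Appendix \ref{app:gadget} did not use that the total mass is one. Thus Assumption \ref{as:convex} holds, and summing \eqref{eq:local} over the components gives $\ell$-locality. The mass of each component is conserved, so all of the preceding impossibility statements remain valid.

The union has $O(\ell n^{10}\epsilon^{-10}\sqrt N\ln^8N)$ points. This is at most $N$ when $N\ge(\ell n/\epsilon)^C$ and $C$ is large. \hfill$\square$

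\subsection{Proof of Lemma \ref{lem:divlocal}}
\label{app:divlocal}
Extend $D_\phi$ to nonnegative vectors by the same formula. It is convex and positively homogeneous, hence subadditive. Let $Q\in\cB(P)$, and let $c(x)$ be the contribution of $x$ to $D_\phi(Q\|P)$. Whenever $Q(x)>P(x)$,
\begin{equation}
Q(x)-P(x)=c(x)\,\omega\big(Q(x)/P(x)\big).
\label{eq:excess}
\end{equation}
Given $P'$, set $s:=\TV(P,P')$ and $P^-:=\min\{P,P'\}$. With $0/0:=0$, define
\begin{equation*}
Q^-(x):=\begin{cases}Q(x)P^-(x)/P(x),&\text{if }Q(x)\le UP(x)\\ P^-(x)+c(x)\,\omega(\infty),&\text{otherwise.}\end{cases}
\end{equation*}
In both cases, $x$ contributes at most $c(x)$ to $D_\phi(Q^-\|P^-)$; in the second case this is because $\omega\ge\omega(\infty)$. By \eqref{eq:excess}, $Q^-\le Q$ and
\begin{equation}
\sum_x\big(Q(x)-Q^-(x)\big)\le Us+\eta\,[\omega(U)-\omega(\infty)].
\label{eq:lost}
\end{equation}

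By subadditivity, $\widetilde Q:=Q^-+P'-P^-$ has $D_\phi(\widetilde Q\|P')\le\eta$. It remains to normalize $\widetilde Q$. Moving a coordinate toward $P'(x)$ does not increase the divergence. If $\widetilde Q$ has mass at most one, raise coordinates that lie below $P'$ until the mass is one. The resulting $Q'\in\cB(P')$ dominates $Q^-$, so $\TV(Q,Q')$ is bounded by \eqref{eq:lost}. Otherwise, lower coordinates that lie above $P'$. Then $Q'\le Q+P'-P^-$, so $\TV(Q,Q')\le s$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:heavy}}
\label{app:heavy}
All constants in this proof depend only on $\phi$ and $\eta$. For $V\ge2$, let $y(V)\in(0,1/4)$ be the unique solution of
\begin{equation}
y/\omega(V)+\phi(1-y)=\eta .
\label{eq:ydef}
\end{equation}
It exists because the left side increases strictly from $0$ and exceeds $\eta$ at $1/4$. Note that $y(V)\le\min\{y(2),\eta\,\omega(V)\}$. Also, $\omega(V)$ is the value at $y(V)$ of the function $y\mapsto y/(\eta-\phi(1-y))$, which is Lipschitz on $[0,y(2)]$. Hence $\Delta:=y(U)-y(U^2)\ge c_2g$ for some $c_2>0$.

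Condition \eqref{eq:nrange} implies $g\ge C_0/n\ge C_0^2/\sqrt U$. For large $C_0$, it therefore gives
\begin{equation}
\Delta\ge4/U,\qquad n\Delta>2,\qquad\nu:=\frac{16\,y(U)}{n\Delta^2}+\frac{n^2}{U}=O(1/C_0).
\label{eq:nu}
\end{equation}
Fix a rational $q\in[y(U)-\Delta/4,\,y(U)]$. The domain is $\{0,1,\ldots,M\}$ with $M:=\lceil U^3\rceil$. The test accepts if some nonzero symbol has empirical frequency at least $q-\Delta/4$. This threshold is at least $\Delta/2>1/n$.

\emph{Step 1: Oblivious corruption of the null.}
Call $P$ null if $P(x)\le1/M$ for all $x\ne0$. Let $Q\in\cB(P)$ and $\cH:=\{x\ne0:Q(x)\ge1/U\}$. Then $Q(\cH)\ge U^2P(\cH)$. Put $s:=P(\cH)\le U^{-2}$ and $y:=Q(\cH)-s$. Data processing, monotonicity of $\omega$, and convexity of $\phi$ give
\begin{equation*}
\eta\ge d(s+y\|s)\ge\frac{y}{\omega(U^2)}+(1-s)\,\phi\Big(1-\frac{y}{1-s}\Big)\ge\frac{y}{\omega(U^2)}+\phi(1-y).
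\end{equation*}
Thus $y\le y(U^2)$, and $Q(\cH)\le y(U^2)+1/U\le q-\Delta/2$. The test can accept only if $\cH$ has frequency at least $q-\Delta/4$, or if a nonzero symbol outside $\cH$ appears twice. By Chebyshev's inequality and a union bound over pairs, this has probability at most $\nu$.

\emph{Step 2: Oblivious corruption of the alternatives.}
Since $d(q\|\frac12)\ge d(\frac14\|\frac12)>\eta$, there is $p\in(q,1/2)$ with $d(q\|p)=\eta$. The alternatives are $P_z:=(1-p)\mathsf e_0+p\,\mathsf e_z$ for $z\in[M]$. The convex function $d(\cdot\|p)$ vanishes at $p$, so it exceeds $\eta$ to the left of $q$. Hence every $Q\in\cB(P_z)$ has $Q(z)\ge q$. The test then rejects with probability at most $\Pr(\mathrm{Bin}(n,q)<n(q-\Delta/4))\le\nu$.

\emph{Step 3: Adaptive corruption.}
Since $p\le1/2$, we have $\eta=d(q\|p)\le\phi(q/p)+\phi(2-q/p)$. By continuity at $1$, $q/p\le1-c_3$ for some $c_3>0$. The Chebyshev and Berry--Esseen inequalities then give $C_1\ge1$ such that $\mathrm{Bin}(m,p)/m\in[q,p]$ with probability at least $1/4$ whenever $mp\ge C_1$. Fix $m\le U$.

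Suppose that $mp<C_1$. Under $P_z$, the sample consists only of zeros with probability $(1-p)^m\ge4^{-C_1}$. Under the null population $\mathsf e_0$, it always does. No corruption is needed in this case.

Suppose that $mp\ge C_1$, and let $Q_z:=(1-q)\mathsf e_0+q\,\mathsf e_z$. Under $P_z$, the adversary can output $Q_z$ whenever $\widehat P(z)\in[q,p]$, which has probability at least $1/4$. Now take the null population with $P(x)=1/(mM)$ for $x\ne0$. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one draw is nonzero, and its value $z$ is uniform. The adversary can then output $Q_z$, because $d(q\|1/m)\le\eta$. Indeed, if $1/m\ge q$, this follows from $1/m\le p$ and convexity. If $1/m<q$, then $qm\le U$ and \eqref{eq:ydef} give
\begin{equation*}
d(q\|1/m)\le q/\omega(U)+\phi(1-q)\le\eta .
\end{equation*}

In both cases, consider any algorithm. Its acceptance probability under the null and its rejection probability under a uniformly chosen $P_z$ sum to at least $4^{-C_1}$. For an $\epsilon$-simulation, this sum is at most $2\nu+2\epsilon$. Take $\epsilon_0:=4^{-C_1}/4$, and $C_0$ so large that $\nu<\epsilon_0$ in \eqref{eq:nu}. \hfill$\square$

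\subsection{Proof of Theorem \ref{thm:dich}}
\label{app:dich}
If 1) holds, some $U=O((n/\epsilon)^{1/\alpha})$ has $\eta[\omega(U)-\omega(\infty)]\le\epsilon/(4n)$. Lemma \ref{lem:divlocal} and Theorem \ref{thm:upper} then give 2), which implies 3).

Suppose that 1) fails, and fix $\alpha\in(0,1/5)$. There are arbitrarily large $U$ with $\omega(U)-\omega(U^2)>U^{-\alpha}$. Otherwise, summing over $U,U^2,U^4,\ldots$ would give $\omega(U)-\omega(\infty)=O(U^{-\alpha})$. For such $U$, condition \eqref{eq:nrange} holds with some $n=O(U^{2\alpha})$. By Lemma \ref{lem:heavy}, more than $U$ samples are needed for accuracy $\epsilon_0$, on a domain with $\ln N=O(\ln U)$. This rules out every polynomial of degree less than $1/(2\alpha)$. Since $\alpha$ is arbitrary, 3) fails.

For KL balls, $\omega(U)\sim1/\ln U$, so $\omega(U)/g^2=O(\ln U)$ in \eqref{eq:nrange}. Lemma \ref{lem:heavy} thus applies to all large $n$ with $U=e^{c_4n}$, for a small $c_4>0$ depending on $\eta$. Finally, $\omega(U)\le1/(\ln U-1)$ for $U>e$. Lemma \ref{lem:divlocal} and Theorem \ref{thm:upper} with $U=e^{1+4\eta n/\epsilon}$ give the stated upper bound. \hfill$\square$

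\end{document}
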